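# Timestamps Versus Binary Bins: Sharp Computational Bounds for SPAD Recovery with a Diffusion Prior

Claude

*Autonomous unpublished manuscript*

## Abstract

A single-photon avalanche diode (SPAD) can report binary detections or timestamps. At moderate flux, the two carry nearly the same Fisher information. We show that they differ sharply in what can be recovered efficiently.

Fix the sensor parameters, and consider scenes of $d$ pixels. Suppose the prior comes with a Gaussian denoiser whose total squared error is at most $k$ times the noise variance. We determine, up to constant factors, the worst-case squared error achievable with probability $3/4$ using $Q$ denoiser calls. The result holds for large $d$, $Q\ge d$ and $\log d\,\log Q\le k\le d$. Put $\kappa=k/\log Q$. When gray levels are proportional to flux, the error is $\min\{d,\ k(\log\kappa)^5/(\log\log\kappa)^4\}$ for timestamps, even with at most one detection per pixel. For binary bins it is of order $d$, as for a blind guess. The best gray scale improves $B$ binary bins to $\min\{d,\ k\kappa^{1/B}\}$. One algorithm attains these bounds.

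If one-way functions secure against circuits exist, the binary lower bounds extend, for $k=d^\alpha$ and up to a factor $d^\varepsilon$, to all polynomial-size circuits. These include networks trained directly on SPAD data.

## 1 Introduction

SPAD arrays often record only a few detections per pixel, so recovering an image depends on a prior. A common choice is a diffusion model. It is trained to remove Gaussian noise from ordinary images, and is then reused on photon data.

Dvir, Torem, Gupta and Schechner [1] treat three passive operation modes in this way: free-running timestamps (M1), binary bins (M2) and timestamped bins (M3). They ask what can be recovered in each mode, and seek diffusion methods that come close to that limit. Their Cramér–Rao bounds separate timestamps from binary bins at high flux. At moderate flux the separation disappears. By their formulas, the ratio of the Fisher informations of M3 and M2 is $[\sinh(u/2)/(u/2)]^2$, where $u$ is the mean number of arrivals per sensing window. This is below $1.09$ for $u\le1$.

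Such bounds leave open whether an algorithm can extract the information. We settle this question in the worst case over priors.

The starting point is that training constrains a denoiser only on inputs that resemble an image plus Gaussian noise. A recovery method must build such inputs from SPAD data. How well it can do so depends on how many powers $x,x^2,\dots$ of the gray level have nearly unbiased estimators. With $B$ binary bins at most $B$ powers do, and possibly none. A single timestamp supplies arbitrarily many.

Let $k$ be the denoiser's total squared error per unit noise variance, let $Q$ be the number of calls, and let $\kappa=k/\log Q$. For large $d$, $Q\ge d$ and $\log d\log Q\le k\le d$, Theorem 1 gives the following orders for the optimal worst-case error, each capped at $d$.

| Readout | Gray level proportional to | Optimal error |
|---|---|---|
| Timestamps (M1, M3) | flux | $k(\log\kappa)^5/(\log\log\kappa)^4$ |
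| $B$ binary bins (M2) | detection probability (a best choice) | $k\,\kappa^{1/B}$ |
| $B$ binary bins (M2) | flux, as in [1] | $d$ |

The lower bounds cover every method that accesses the prior only through the denoiser and its derivatives, including diffusion posterior sampling (DPS). Under a standard cryptographic assumption, retraining does not close the gap either (Theorem 3). There are scene classes that can be recovered accurately in polynomial time from one timestamped bin per pixel, but not from $B$ binary bins, although the binary data contain enough information.

**Scope.** Flux is stationary, pixels are measured independently, and timestamps are exact. Sensor parameters, including $B$, stay fixed as $d$ grows, and constants depend on them. The lower bounds use constructed priors. They do not assert that existing methods fail on natural images.

## 2 Related Work

**Passive single-photon imaging.** Timestamp models were developed in [2], [3], and the three modes were compared in [1]. Gaussian diffusion priors were applied to photon data in [1], [4], [5], without guarantees of the kind proved here. An alternative is to change the forward diffusion process [6].

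**Reusing a Gaussian denoiser.** Variance stabilization followed by denoising is standard for binary sensors [7]. Azzari and Foi [8] iterate it around the current estimate. Describing a denoiser by its error per unit noise variance follows Metzler, Maleki and Baraniuk [9].

Lou, Bresler and Pananjady [10], [11] use signed kernels to convert one location model into another statistical model in total variation. Our conversion is in that spirit. It is exact when centered at the true gray level, and its dependence on the center is controlled for every readout. This lets the same photons be reused adaptively. Our validation step borrows from holdout reuse [12].

**Hardness with diffusion priors.** Gupta et al. [13] proved that posterior sampling from underdetermined linear measurements is hard if one-way functions exist. Here every pixel is measured, the goal is only small squared error, and the lower bounds have matching algorithms.

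Xun and Price [14] bound the number of score calls needed for unconditional sampling. We adopt their device of a random codebook whose score is switched off on atypical inputs. Our tests for switching it off are specific to SPAD likelihoods. For binary bins they use moment matching, as in [15].

## 3 Mathematical Preliminaries

Positive constants $c,C$ depend only on the sensor parameters and the tone curve defined below. They may change between occurrences.

### 3.1 SPAD Measurement Models

A pixel of gray level $x\in[0,1]$ receives Poisson arrivals at rate $\lambda(x)\ge0$. The *tone curve* $\lambda$ is continuously differentiable, with $\lambda'>0$. The *linear* tone curve is $\lambda(x)=\zeta x$. The exposure time is $T$, and $Y$ denotes the readout.

**(M1) Free-running timestamps.** All detection times are reported. Each detection is followed by a dead time $\tau_{\rm dead}>0$.

**(M2) Binary bins.** Each of $B$ windows of length $\tau_{\rm sense}$ yields one bit. The number $N$ of triggered windows is sufficient. It is binomial with success probability $p(x)=1-e^{-\lambda(x)\tau_{\rm sense}}$.

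**(M3) Timestamped bins.** Each triggered window also reports its first arrival time.

For M1 and M3 we always use the linear tone curve. Up to a factor independent of $x$, their likelihood is [1]

$$x^Ne^{-\zeta xW},\qquad 0\le N\le\nu,\quad 0\le W\le T. \tag{1}$$

Here $N$ counts detections, $W$ is the time during which the pixel was sensitive, and $\nu$ is $\lceil T/\tau_{\rm dead}\rceil$ or $B$, respectively.

Let $\tau=T$ in M1, and $\tau=\tau_{\rm sense}$ otherwise. In M1 and M3, the first detection time $t_1$ (infinite if there is none) satisfies

$$\Pr(t_1>u)=e^{-\zeta xu},\qquad 0\le u\le\tau. \tag{2}$$

Set $V=\mathbf 1\{t_1>\tau\}$ in these modes and $V=1-N/B$ in M2. Then $V\in[0,1]$, and its mean $g(x)=e^{-\lambda(x)\tau}$ satisfies

$$c|x-x'|\le|g(x)-g(x')|\le C|x-x'|. \tag{3}$$

In M2, the functions of $x$ that have unbiased estimators are exactly the polynomials in $p(x)$ of degree at most $B$. Define the *depth* $b$ as the largest integer such that $1,x,\dots,x^b$ all have this form.

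If $x$ is a polynomial of degree $r$ in $p$, then $b=\lfloor B/r\rfloor$. Otherwise $b=0$. Thus $b\le B$, with equality when $p(x)$ is proportional to $x$. For the linear tone curve, $x=-\log(1-p)/(\zeta\tau)$, so $b=0$.

### 3.2 Score-based Diffusion

Let $X\in[0,1]^d$ have prior $P$. Its Gaussian observation at signal-to-noise ratio (SNR) $s$ is

$$Z_s=\sqrt s\,X+\xi,\qquad \xi\sim\mathcal N(0,I).$$

The Bayes denoiser is $D^*(z,s)=\mathbb E[X\mid Z_s=z]$. By Tweedie's formula, the score of $Z_s$ is $\sqrt s\,D^*(z,s)-z$. We therefore represent a trained score network by a *denoiser*: any measurable map $D(z,s)$ with values in $[0,1]^d$.

**Definition.** A pair $(P,D)$ has *complexity $k$* if

$$\mathbb E\|D(Z_s,s)-X\|^2\le k/s\qquad\text{for }0<s\le1. \tag{4}$$

This is a condition on the validation loss alone. It requires neither smoothness nor closeness to $D^*$. For example, it holds for a prior on a $k$-dimensional subspace, with projection followed by clipping as the denoiser.

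We use the identity $I(X;Z_s)=\frac12\int_0^s\mathbb E\|D^*(Z_u,u)-X\|^2du$ from [16]. Its integrand is nonincreasing. Hence a prior on at most $M$ images satisfies

$$\mathbb E\|D^*(Z_s,s)-X\|^2\le 2(\log M)/s. \tag{5}$$

## 4 Fundamental Recovery Bounds

A *$Q$-call method* knows $d$, $k$, the sensor and the tone curve. It receives the readouts of $X$ and evaluates $D$ at up to $Q$ adaptively chosen points $(z,s)$. It may use randomness and unlimited computation.

Let $\mathcal E(d,k,Q)$ be the infimum of the numbers $E$ for which some $Q$-call method achieves

$$\Pr(\|\hat X-X\|^2\le E)\ge3/4$$

on every pair of complexity $k$. Define

$$\Gamma(\kappa)=\begin{cases}(\log\kappa)^5/(\log\log\kappa)^4&\text{M1, M3},\\ \kappa^{1/b}&\text{M2 with }b\ge1,\\ \infty&\text{M2 with }b=0.\end{cases}$$

**Theorem 1 (optimal error).** *Let $d$ be sufficiently large, $Q\ge d$, and $\log d\,\log Q\le k\le d$. Put $\kappa=k/\log Q$. Then*

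$$c\min\{d,k\Gamma(\kappa)\}\le\mathcal E(d,k,Q)\le C\min\{d,k\Gamma(\kappa)\}.$$

*The lower bound holds even if calls also return all existing $z$-derivatives of $D$, and even for pairs with the following properties:*

1. *$P$ is supported on at most $e^k$ images.*
2. *$\max\{1,s\}\,\mathbb E\|D(Z_s,s)-D^*(Z_s,s)\|^2\le1/Q$ for every $s>0$.*
3. *An estimator that knows $P$ identifies $X$ exactly from the readouts with probability at least $0.99$.*

For timestamps there is also a guarantee for each individual prior.

**Theorem 2 (one call).** *Consider M1 or M3, with $d$ large and $s\le c(\log\log d)^4/(\log d)^5$. There is a randomized pixelwise map from the readouts to a vector $Z$ such that, for every $P$ and $D$,*

$$\mathbb E\|D(Z,s)-X\|^2\le\mathbb E\|D(Z_s,s)-X\|^2+1/d.$$

*The map takes $d\,\mathrm{polylog}\,d$ expected real operations. The same holds for one binary window per pixel, with the linear tone curve, if the window lengths are known and drawn independently from a suitable distribution on $[0,\tau]$.*

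The next result removes the restriction to denoiser calls.

**Theorem 3 (arbitrary networks).** *Assume there are one-way functions secure against polynomial-size circuits. Fix an M2 sensor and tone curve of depth $b$, and fix $0<\alpha<1$ and $\varepsilon>0$. Put $k=d^\alpha$. For large $d$ there are pairs $(P_d,D_d)$ of complexity $k$, sampled and computed by polynomial-size circuits, with the following properties:*

1. *Some estimator has squared error at most $d^\varepsilon$ with probability tending to one.*
2. *Every polynomial-size circuit family, even one tailored to $P_d$, has squared error at least $d^{-\varepsilon}\min\{d,k^{1+1/b}\}$ with probability tending to one.*

*For $b=0$, the minimum is $d$.*

With the linear tone curve, these scenes force error $d^{1-\varepsilon}$ on efficient methods that use $B$ binary bins. By Theorem 2, one timestamped bin gives expected error $O(d^\alpha\log^5d)$ in polynomial time on the same scenes.

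## 5 Gaussian Inputs from SPAD Data

Let $\varphi$ be the standard normal density, and put $G_a(z)=\varphi(z-\sqrt s\,a)$. The Hermite polynomials are defined by $e^{tz-t^2/2}=\sum_jt^j\mathrm{He}_j(z)/j!$. They are orthogonal under $\varphi$, with squared norms $j!$. Write $\chi^2(K'\|K)=\int(K'-K)^2/K$.

We want to sample from $G_x$ without knowing $x$. Its Hermite expansion is a power series in $x$, so we replace the powers by estimates.

Suppose statistics $U_1,\dots,U_n$ of one pixel have continuously differentiable means $\mu_j(x)$, with

$$|U_j|\le A^j,\qquad|\mu_j'(x)-jx^{j-1}|\le\beta A^j\quad(0\le x\le1), \tag{6}$$

where $A\ge1$ and $0\le\beta\le1$. For $R\ge2$, put $h_j=\mathbb E[\mathrm{He}_j(\xi)\mid|\xi|\le R]$ and

$$\psi_j(z)=\varphi(z)\,\frac{\mathrm{He}_j(z)-h_j}{j!}\,\mathbf 1\{|z|\le R\}.$$

Given a guess $a\in[0,1]$ of the gray level, define

$$K_a(z|y)=G_a(z)+\sum_{j=1}^ns^{j/2}\,[U_j(y)-\mu_j(a)]\,\psi_j(z). \tag{7}$$

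When the guess is correct, the sum has mean zero. Hence

$$\mathbb E[K_x(z|Y)\mid x]=G_x(z). \tag{8}$$

**Lemma 1.** *If $\sqrt sAR\le1/20$, then $K_a(\cdot|y)$ is a probability density and $|K_a/G_a-1|\le5\sqrt sAR$. For all $y$ and all $x,a\in[0,1]$,*

$$\chi^2\big(K_x(\cdot|y)\,\|\,K_a(\cdot|y)\big)\le Cs(x-a)^2\big[s^n+A^2\beta^2+A^2e^{-R^2/4}\big], \tag{9}$$

*with an absolute constant $C$.*

The proof is in Sec. S1. We now supply the statistics for each mode.

### 5.1 Binary Readouts

If $b\ge1$, take $n=b$ and unbiased estimators of $x,\dots,x^b$. Then (6) holds with $\beta=0$ and a constant $A$.

### 5.2 Continuous Time Readouts

By (2), the powers of $x$ are multiples of the derivatives of the survival function at $u=0$. We estimate these derivatives by interpolation.

Let $u_m=\tau(1-\cos(\pi m/n))/2$ for $0\le m\le n$. Let $L_m$ be the Lagrange basis polynomials for these nodes, and set

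$$U_j=(-1/\zeta)^j\sum_{m=0}^nL_m^{(j)}(0)\,\mathbf 1\{t_1>u_m\}. \tag{10}$$

All nodes are nonnegative, so the product formula for $L_m$ gives $(-1)^{j+m}L_m^{(j)}(0)\ge0$. Also $\sum_m(-1)^mL_m(u)=T_n(1-2u/\tau)$, where $T_n$ is the Chebyshev polynomial. Since $T_n^{(j)}(1)=\prod_{i<j}(n^2-i^2)/(2i+1)$,

$$\sum_m|L_m^{(j)}(0)|=(2/\tau)^jT_n^{(j)}(1)\le(2n^2/\tau)^j. \tag{11}$$

To obtain $\mu_j'(x)$, replace the indicator in (10) by $r(u_m)$, where $r(u)=-\zeta ue^{-\zeta xu}$. Using the degree-$n$ Taylor polynomial of $r$ instead gives exactly $jx^{j-1}$. The Taylor remainder on $[0,\tau]$ is at most $(\zeta\tau)^{n+1}/n!$. Thus, for large $n$, (6) holds with

$$A=2n^2/(\zeta\tau),\qquad\beta=(\zeta\tau)^{n+1}/n!. \tag{12}$$

### 5.3 The Usable SNR

The algorithm will need validation data. We *hold out* each pixel by an independent fair coin, and include the coin in $Y$. Replace $U_j$ by $0$ on held-out pixels and by $2U_j$ on the others. This preserves the means and at most doubles $A$. On a held-out pixel, (7) does not depend on the readout.

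**Lemma 2.** *Consider M1, M3, or M2 with $b\ge1$. Put $\bar s(\eta)=c/\Gamma(1/\eta)$, with $c$ small. For all small $\eta$ and all $s\le\bar s(\eta)$, there is a kernel (7) satisfying (8) and*

$$\chi^2\big(K_x(\cdot|y)\,\|\,K_a(\cdot|y)\big)\le\eta s(x-a)^2,\qquad|K_a/G_a-1|\le\tfrac14\sqrt{s/\bar s(\eta)}. \tag{13}$$

*Proof.* Take $R^2=8\log(1/\eta)$. In M2, the bracket in (9) is at most $c^b\eta+A^2\eta^2$, and $\sqrt{\bar s}AR\to0$ as $\eta\to0$.

In M1 and M3, take $n=\lceil\log(1/\eta)/\log\log(1/\eta)\rceil$, so that $n!=\eta^{-1+o(1)}$. By (12), $A^2R^2\le C\Gamma(1/\eta)$. Hence $\sqrt{\bar s}AR\le1/20$ for small $c$. Moreover $s^n\le n^{-4n}$, so the bracket is at most $\eta^{2-o(1)}$.

In both cases Lemma 1 gives (13). ∎

**Proof of Theorem 2.** Take $\eta=d^{-5}$, and draw $Z_i\sim K_0(\cdot|Y_i)$ independently. Compare this with drawing from $K_{X_i}(\cdot|Y_i)$. By (8), the latter gives exactly the joint law of $(X,Z_s)$.

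The quantity $1+\chi^2$ multiplies over pixels. So, given $X$ and $Y$, the two laws have total variation distance at most $\frac12(e^{\eta sd}-1)^{1/2}\le d^{-2}$. The loss is at most $d$, which proves the inequality. Since $K_0\le\frac54G_0$, rejection sampling gives the stated cost.

For the binary variant, use window length $u_m$ with probability $q_m$ proportional to $\sum_{j=1}^n(4n^2/\tau)^{-j}|L_m^{(j)}(0)|$. By (11), these weights sum to at most one. The statistic

$$(-1/\zeta)^jL_m^{(j)}(0)\,\mathbf 1\{\text{no detection}\}/q_m$$

therefore has the same mean as (10), and is bounded by $(4n^2/(\zeta\tau))^j$. The same proof applies. ∎

## 6 Recovery Algorithm

We prove the upper bound of Theorem 1. Error $d$ is always achievable, so assume $\Gamma$ is finite.

By (13), a better guess permits a higher SNR. By (4), a higher SNR yields a better guess. The algorithm alternates between these two steps.

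For a large constant $C_1$ chosen below, set

$$\eta_t=\frac{4^{-t}}{32C_1\kappa},\qquad s_t=2^{-t}\bar s(\eta_t),\qquad E_t=\frac{C_12^tk}{s_t}\qquad(t\ge0).$$

Since $\kappa\ge\log d$ is large, Lemma 2 applies, $s_t\le1$, and $4E_t\le E_{t+1}\le16E_t$. Consequently,

$$E_0\le Ck\Gamma(\kappa),\qquad\eta_ts_tE_{t+1}\le\tfrac12\log Q. \tag{14}$$

Let $J$ be the least index with $E_J\ge d$. Then $J\le\log d$.

> **Algorithm 1: Recovery from SPAD data**
>
> 1. Hold out each pixel with probability $1/2$. Set $a=0\in[0,1]^d$.
> 2. For $t=J-1,\dots,0$:
>    - Draw $\lfloor Q/J\rfloor$ independent vectors $z$, with independent coordinates $z_i\sim K_{a_i}(\cdot|Y_i)$. Use Lemma 2 with $(\eta_t,s_t)$.
>    - Compute the candidates $D(z,s_t)$.
>    - Replace $a$ by the candidate $x'$ that minimizes $\mathcal L(x')=\sum_{i\text{ held out}}(V_i-g(x_i'))^2$.
> 3. Return $a$.

Initially $\|a-X\|^2\le E_J$. We show that, with total failure probability below $1/4$, each stage $t$ reduces the bound from $E_{t+1}$ to $E_t$.

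### 6.1 A Good Candidate Is Drawn

Write $K_a$ also for the product kernel at stage $t$. Define

$$\mathcal G_t=\{z:\|D(z,s_t)-X\|^2\le64\cdot2^tk/s_t\}.$$

By (8), (4) and Markov's inequality, $\mathbb E\,K_X(\mathcal G_t^c|Y)\le2^{-t}/64$. So, with probability at least $15/16$, we have $K_X(\mathcal G_t|Y)\ge1/2$ for all $t$.

On this event, take any $a$ with $\|a-X\|^2\le E_{t+1}$. By Cauchy–Schwarz, (13) and (14),

$$\tfrac14\le K_X(\mathcal G_t|Y)^2\le K_a(\mathcal G_t|Y)\,e^{\eta_ts_tE_{t+1}}\le\sqrt Q\,K_a(\mathcal G_t|Y).$$

This holds for all such $a$ simultaneously, so $a$ may depend on the data. The probability that some stage starts with such a guess, yet draws no point of $\mathcal G_t$, is at most

$$J\exp\!\big(-\lfloor Q/J\rfloor/(4\sqrt Q)\big)\le1/16.$$

### 6.2 A Good Candidate Is Selected

Consider the tree of candidates obtained by following every possible selection, with fresh draws at each node. The algorithm explores part of this tree. The tree has at most $Q^J\le e^k$ candidates.

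Fix a node with candidate $x'$. Condition on $X=x$ and on all queries along the path to that node. This fixes $x'$ and all guesses on the path.

The density of these queries given $Y$ factorizes over pixels. Hence the $Y_i$ remain independent, and the law of $Y_i$ is reweighted by a product of ratios $K_{a_i}/G_{a_i}$. By (13), that product lies between

$$\prod_{t\ge0}\big(1-\tfrac142^{-t/2}\big)>0.3\qquad\text{and}\qquad\prod_{t\ge0}\big(1+\tfrac142^{-t/2}\big)<2.4.$$

Each pixel is therefore still held out with probability at least $1/16$. Given that it is held out, the weight is constant, so $V_i$ keeps its original law.

Put $v_i=g(x_i')-g(x_i)$ and

$$\Delta=\mathcal L(x')-\mathcal L(x)=\sum_{i\text{ held out}}\big[v_i^2-2v_i(V_i-g(x_i))\big].$$

Hoeffding's lemma gives $\mathbb Ee^{\pm2v_i(V_i-g(x_i))}\le e^{v_i^2/2}$ on a held-out pixel. Since $1-e^{-v_i^2/2}\ge v_i^2/3$,

$$\mathbb Ee^{\Delta}\le e^{3\|v\|^2/2},\qquad\mathbb Ee^{-\Delta}\le e^{-\|v\|^2/48}.$$

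Apply Markov's inequality and a union bound over the tree. With probability at least $1-2e^{-k}$, every candidate satisfies

$$\|v\|^2/48-2k\le\Delta\le3\|v\|^2/2+2k. \tag{15}$$

By (3), the selected candidate then has squared error at most $C_2(\|x'-X\|^2+k)$ for every candidate $x'$ of the same stage. Here $C_2\ge1$ depends only on (3).

Choose $C_1=65C_2$. A draw in $\mathcal G_t$ then gives error at most $E_t$. The total failure probability is at most $1/8+2e^{-k}<1/4$. By (14), the upper bound follows. ∎

## 7 Lower Bound for Denoiser-based Methods

### 7.1 Telling Gaussian Inputs from SPAD Inputs

We need a test that a true Gaussian observation passes, and that inputs built from SPAD data fail.

**Lemma 3.** *In each case below there are a uniform law $\pi$ on finitely many gray levels, of variance at least $c$, and a function $f(x,z)=w(x)h(z)$, with $|w|,|h|\le1$ and $h$ continuous, such that for one pixel $X\sim\pi$,*

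$$\mathbb E[f(X,z)\mid Y]\le0\ \text{ for all }z,\qquad\mathbb Ef(X,\sqrt{s_*}X+\xi)\ge\delta. \tag{16}$$

*(a) In M2, this holds for every $s_*\le c$, with $\delta=cs_*^{(b+1)/2}$. Here $\pi,w,h$ do not depend on $s_*$, and $\mathbb E[w(X)|Y]=0$.*

*(b) In M1 and M3, for every large integer $n$, it holds for some $s_*\le C/(n^5\log n)$, with $\delta=n^{-Cn}$.*

*Proof of (a).* By the definition of depth, the functions $1,p,\dots,p^B,x^{b+1}$ are linearly independent. Choose $B+2$ gray levels at which their evaluation matrix is invertible, and let $\pi$ be uniform on them.

There are weights $|w|\le1$ that annihilate $1,p,\dots,p^B$ and satisfy $\sum_xw(x)x^{b+1}>0$. They annihilate every likelihood, so $\mathbb E[w(X)|Y]=0$. They also annihilate $1,x,\dots,x^b$.

Choose $h\in\{\pm\sin,\pm\cos\}$ with $h^{(b+1)}(0)=1$. Then $\mathbb Eh(u+\xi)=e^{-1/2}h(u)$, and Taylor expansion gives the second inequality in (16). ∎

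Part (b) is proved in Sec. S2.

We also need the fact that independent pixels cannot be guessed accurately. An empty readout has probability at least $e^{-\lambda(1)T}$ at every gray level. So there is a constant $v_*>0$ with

$$\mathbb E\operatorname{Var}(X|Y)\ge e^{-\lambda(1)T}\operatorname{Var}_\pi(X)\ge v_*.$$

Let $X\sim\pi^{\otimes d'}$, and let $\hat X$ depend on $X$ only through its readouts. Clipping $\hat X$ to $[0,1]^{d'}$ can only reduce its error. Since $e^{-u}\le1-u/2$ on $[0,1]$,

$$\mathbb E\big[e^{-\|\hat X-X\|^2}\mid Y\big]\le\prod_i\big(1-\tfrac12\operatorname{Var}(X_i|Y_i)\big).$$

Taking expectations and applying Markov's inequality gives

$$\Pr\big(\|\hat X-X\|^2\le v_*d'/4\big)\le e^{-v_*d'/4}. \tag{17}$$

### 7.2 Choice of Parameters

Let $\gamma\le1/4$ be a small constant. We choose a test from Lemma 3 and an integer $d'\ge c\min\{d,k\Gamma(\kappa)\}$ such that

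$$k\le d'\le d,\qquad s_*d'\le\gamma k/2,\qquad\delta^2d'\ge32\log Q. \tag{18}$$

Recall that $\kappa\ge\log d$ is large.

- **M2 with $b=0$.** Take $d'=d$ and $s_*=\gamma k/(2d')$. Then $\delta^2d'\ge ck$.
- **M2 with $b\ge1$.** Take $d'=\min\{d,\lfloor c_0k\kappa^{1/b}\rfloor\}$ and $s_*=\gamma k/(2d')$. Then $\delta^2d'\ge ck(k/d')^b\ge cc_0^{-b}\log Q$. Choose $c_0$ small.
- **M1 and M3.** Take $n=\lfloor c_0\log\kappa/\log\log\kappa\rfloor$, with $c_0$ small enough that $\delta\ge\kappa^{-1/4}$. Then $s_*\le C/\Gamma(\kappa)$. Take $d'=\min\{d,\lfloor\gamma k/(2s_*)\rfloor\}$, so that $\delta^2d'\ge\sqrt\kappa\log Q$.

### 7.3 The Hard Prior

Only the first $d'$ pixels are used. The others are zero, and the denoiser outputs zero on them and ignores their inputs.

Draw $M=\lceil e^{\gamma k}\rceil$ images independently from $\pi^{\otimes d'}$. Let $P$ choose an entry of this codebook uniformly.

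For $s\ge s_*$, put $\rho=\sqrt{s_*/s}$ and

$$f_s(x,z)=\mathbb E\,f\big(x,\rho z+\sqrt{1-\rho^2}\,\xi'\big),$$

where $\xi'$ is standard normal. This function satisfies (16) at SNR $s$. Say that a query $(z,s)$ *accepts* an image $x$ if

$$\sum_if_s(x_i,z_i)\ge\delta d'/2\qquad\text{or}\qquad\|z/\sqrt s-x\|^2\le v_*d'/4. \tag{19}$$

Define the denoiser as follows.

- For $s<s_*$, it is the Bayes denoiser of $\pi^{\otimes d'}$.
- For $s\ge s_*$, it is the Gaussian posterior mean restricted to the accepted codebook entries. It is zero if no entry is accepted.

Sec. S3 shows that property 2 of Theorem 1 holds with probability $1-o(1)$ over the codebook. In that case, (5) and orthogonality give, for $s\le1$,

$$\mathbb E\|D-X\|^2\le2(\log M)/s+1/Q\le k/s.$$

So the pair has complexity $k$. Property 1 is immediate.

For property 3, the Bhattacharyya coefficient of the readout laws at $x$ and $x'$ is at most $1-(g(x)-g(x'))^2/2$. By (3), its mean over independent $x,x'\sim\pi$ is at most $1-c$. Maximum likelihood therefore errs with average probability at most $M(1-c)^{d'}$. This is $o(1)$ for small $\gamma$, because $k\le d'$.

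### 7.4 No Query Reaches the True Image

Fix a $Q$-call method. By symmetry, suppose that $X$ is the first codebook entry. Run the method on the readouts of $X$, but answer its calls with the denoiser $D^-$ built without that entry.

Condition on the readouts, the other entries and the method's random choices. All queries are now fixed. The coordinates of $X$ are independent and follow their pixelwise posterior laws.

By (16) and Hoeffding's inequality, a given query meets the first condition in (19) with probability at most $e^{-\delta^2d'/8}\le Q^{-4}$. The second condition is controlled by (17), as is the final output. Thus, except with probability

$$Q^{-3}+(Q+1)e^{-v_*d'/4}=o(1),$$

no query accepts $X$, and the output has squared error above $v_*d'/4$.

Non-acceptance is an open condition in $z$. On this event, $D$ and $D^-$ therefore agree near every query. By induction over the calls, the real run is identical, even with derivative access.

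By Markov's inequality over the codebook, some codebook has properties 1–3 and makes the error exceed $v_*d'/4$ with probability above $1/2$. This completes the proof of Theorem 1. ∎

## 8 Lower Bound for Arbitrary Networks

We prove Theorem 3. By [17], its assumption provides a *pseudorandom generator*. This is a polynomial-time map from $\ell$ random bits to any prescribed polynomial number of bits. Polynomial-size circuits distinguish its output from uniform bits only with negligible advantage, meaning advantage smaller than every inverse polynomial.

The image will consist of layers. Each layer stores the seed of the next one, in a form that Gaussian observations reveal and binary bins conceal.

**Construction.** Take $\pi,w,h$ from Lemma 3(a), and let $\pi_\pm=\pi\cdot(1\pm w/2)$. Since $\mathbb E[w(X)|Y]=0$, these are probability laws with the same readout distribution.

Fix $0<\theta<\min\{\alpha/2,\varepsilon/4\}$ and a large constant integer $J$. Put $\ell=\lceil d^\theta\rceil$ and $k'=k/(2J+2)$. Define

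$$d_0=\lfloor k'\rfloor,\qquad\sigma_j=(\ell^2/d_j)^{1/(b+1)},\qquad d_{j+1}=\big\lfloor\min\{k'/\sigma_j,\ d/(J+1)\}\big\rfloor.$$

By induction, $d_j$ is nondecreasing and $\sigma_j$ is nonincreasing. Also $d_j=d^{e_j+o(1)}$, where

$$e_0=\alpha,\qquad e_{j+1}=\min\{1,\ \alpha+(e_j-2\theta)/(b+1)\}.$$

For $b=0$ this sequence reaches $1$. For $b\ge1$ it converges to $\min\{1,\alpha(1+1/b)-2\theta/b\}$. Choose $J$ so that $e_J>\min\{1,\alpha(1+1/b)\}-\varepsilon$.

Draw independent $\ell$-bit seeds $r_0,\dots,r_J$. Layer $j$ has $d_j$ pixels, sampled using the pseudorandom bits generated from $r_j$.

For $j<J$, layer $j$ contains $\ell$ blocks of length $n_j=\lfloor d_j/\ell\rfloor$. Block $i$ uses $\pi_+$ or $\pi_-$ according to bit $i$ of $r_{j+1}$. Leftover pixels, and all of layer $J$, use $\pi$. Pixels outside the layers are zero.

Sampling each pixel, or simulating its readout, with $\ell$-bit precision introduces negligible error. The thresholds below have inverse-polynomial margins, so they can also be evaluated with finite precision.

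**Gaussian denoising is efficient.** With truly random bits, the gray-level frequencies in every block are within $\ell^{1/4}/\sqrt{n_j}$ of their intended values, except with negligible probability. A small circuit can test this, so it also holds with pseudorandom bits.

Suppose $s\ge\sigma_j$, and put $\rho=\sqrt{\sigma_j/s}$. Average $h(\rho z_i)$ over a block of layer $j$. Given $X_i$, each term has mean $e^{-\rho^2/2}h(\sqrt{\sigma_j}X_i)$. By Lemma 3(a), the means under $\pi_+$ and $\pi_-$ differ by at least

$$c\,\sigma_j^{(b+1)/2}\ge c\sqrt{\ell/n_j}.$$

This gap dominates the frequency errors. By Hoeffding's inequality, thresholding the block averages recovers $r_{j+1}$, except with negligible probability.

For $j\ge1$ and $s\ge\sigma_{j-1}$, the denoiser thus learns all the seeds that determine layer $j$, and regenerates that layer. Otherwise it outputs zero there, at cost at most $d_j\le k'/s$. It also outputs zero on layer $0$, at cost at most $k'$. For $s\le1$, the total expected error is at most $(J+1)k'/s+o(1)\le k/s$.

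**The binary data suffice.** The prior has at most $2^{(J+1)\ell}$ images. Minimize $\sum_i(V_i-g(x_i'))^2$ over these images, using all pixels. The calculation leading to (15), with a union bound over this fixed set, gives error $O(\ell)$ with probability tending to one. This proves the first claim.

**Efficient recovery fails.** Fix a polynomial-size circuit family. Consider the event that its error on layer $J$ is at most $v_*d_J/5$.

The seed $r_0$ is used only as input to the generator. We may therefore replace its output by uniform bits, changing the event's probability negligibly. The readouts of layer $0$ then have a law that does not depend on $r_1$, so we can generate them without $r_1$.

Now $r_1$ is used only as input to the generator, and we repeat the argument. After $J+1$ replacements, layer $J$ has independent pixels from $\pi$, and all other readouts are independent of it. By (17), the event has negligible probability.

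The choice of $J$ gives the second claim. ∎

## 9 Discussion

Fisher information does not determine what can be recovered efficiently from a SPAD array. Timestamps preserve the performance of any Gaussian denoiser, at a polylogarithmic cost in SNR. Fixed binary bins can lose a polynomial factor in error, even far from saturation.

The results suggest two remedies for binary sensors. Training the prior on detection probabilities raises the depth from $0$ to $B$, and no tone curve gives a greater depth. Randomizing the window lengths gives the one-call guarantee of Theorem 2 without per-pixel timing circuits.

The constants were not optimized. At low flux or large $B$, the flux is close to a polynomial of degree $B$ in $p$, so the depth-zero bound may take effect only for very large images. Theorem 1 makes no claim about exact scores, or about denoisers with a prescribed Lipschitz constant. The denoiser in Theorem 3 satisfies (4), but need not be close to the Bayes denoiser.

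# Supplementary Material

## S1 Proof of Lemma 1

Write $\omega=\sqrt s$.

**Positivity.** Each $\psi_j$ integrates to zero, so $K_a$ integrates to one. For $|z|\le R$, both $|\mathrm{He}_j(z)|/j!$ and $|h_j|/j!$ are at most the coefficient of $t^j$ in $e^{tR+t^2/2}$. Hence

$$|K_a-G_a|\le4\varphi(z)\big(e^{\omega AR+\omega^2A^2/2}-1\big)\mathbf 1\{|z|\le R\}.$$

On this interval $\varphi/G_a\le e^{\omega R+\omega^2/2}\le1.06$. Using $\omega AR\le1/20$, we get $|K_a/G_a-1|\le5\omega AR\le1/4$. In particular, $K_a$ is positive.

**Dependence on the guess.** We have $K_x-K_a=\int_a^xF_u\,du$, where

$$F_u=\partial_uG_u-\sum_{j\le n}\omega^j\mu_j'(u)\psi_j$$

does not depend on $y$. Since $K_a\ge\frac34G_a$,

$$\chi^2(K_x\|K_a)\le\tfrac43(x-a)^2\sup_{0\le u\le1}\int F_u^2/G_a.$$

For $|z|\le R$, the Hermite expansion of $G_u$ gives

$$\frac{F_u}{\varphi}=\sum_{j>n}\omega^jju^{j-1}\frac{\mathrm{He}_j}{j!}+\sum_{j\le n}\omega^j\big[ju^{j-1}-\mu_j'(u)\big]\frac{\mathrm{He}_j}{j!}+\sum_{j\le n}\omega^j\mu_j'(u)\frac{h_j}{j!}.$$

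By orthogonality, the first two sums have squared $L^2(\varphi)$ norms at most $Cs^{n+1}$ and $CsA^2\beta^2$.

Since $\mathbb E\,\mathrm{He}_j(\xi)=0$, Cauchy–Schwarz on $\{|\xi|>R\}$ gives $|h_j|\le2\sqrt{j!}\,e^{-R^2/4}$. Also $|\mu_j'|\le(j+1)A^j$. So the third sum has absolute value at most $C\omega Ae^{-R^2/4}$. Together with $\varphi/G_a\le1.06$, these estimates bound the integral over $|z|\le R$.

For $|z|>R$, we have $F_u=\omega(z-\omega u)G_u$ and

$$G_u^2/G_a=e^{s(u-a)^2}\varphi\big(z-\omega(2u-a)\big).$$

The shift is at most $1/20$, so this region contributes at most $Cse^{-R^2/4}$. Adding the contributions proves (9). ∎

## S2 Proof of Lemma 3(b)

We construct weights whose sum against every likelihood (1) is nonpositive, but whose sum against a slowly increasing exponential is positive.

**A polynomial.** Let

$$S(u)=\frac{1-T_n(1-2u)}{2n^2u},$$

which is a polynomial of degree $n-1$. Substituting $u=\sin^2t$ gives $S=\sin^2(nt)/(n^2\sin^2t)$. Hence $0\le S(u)\le\min\{1,1/(n^2u)\}$ on $(0,1]$. Substituting $u=-\sinh^2t$ gives $S(u)\ge1$ for $u\le0$.

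Define

$$H(v)=n^{2\nu+2}\int_v^1(u-v)^{\nu-1}\,u\,S(u)^{\nu+2}\,du.$$

This polynomial has degree at most $m=(\nu+2)n$. Differentiation shows that

$$(-1)^jH^{(j)}\ge0\quad\text{on }[0,1],\qquad0\le j\le\nu. \tag{S1}$$

For $a>0$, substitute $u=r/n^2$ and split the integral at zero. This gives

$$\begin{aligned}H(-a/n^2)&\le\int_0^\infty(r+a)^{\nu-1}r\min\{1,r^{-\nu-2}\}\,dr-\int_0^a(a-r)^{\nu-1}r\,dr\\&\le\tfrac32(1+a)^{\nu-1}-\frac{a^{\nu+1}}{\nu(\nu+1)}.\end{aligned}$$

So there is a constant $a_0$ such that

$$H(v)\le-1\quad\text{for all }v\le-a_0/n^2. \tag{S2}$$

**The weights.** Let $\pi$ be uniform on the points $x_j=j/m$, $0\le j\le m$. Its variance is at least $1/12$. Put

$$v(u)=\frac{1-e^{-u/m}}{1-e^{-\zeta T/m}},$$

and define $w_0,\dots,w_m$ by

$$-H(v(u))=\sum_{j=0}^mw_je^{-ux_j}. \tag{S3}$$

The map $v$ sends $[0,\zeta T]$ to $[0,1]$, and $(-1)^{l-1}v^{(l)}\ge0$ for $l\ge1$. By (S1), every term in Faà di Bruno's formula for $(-1)^N(H\circ v)^{(N)}$ is nonnegative when $N\le\nu$. Differentiating (S3) therefore gives

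$$\sum_jw_jx_j^Ne^{-\zeta x_jW}\le0\qquad(0\le N\le\nu,\ 0\le W\le T). \tag{S4}$$

Put $\theta=a_0\zeta T/n^2$. Since $v(-\theta)\le-\theta/(\zeta T)$, (S2) gives

$$\sum_jw_je^{\theta x_j}\ge1. \tag{S5}$$

Next we bound the weights. The sum of the absolute coefficients of a polynomial is submultiplicative. For $T_n(1-2u)$ this sum is $T_n(3)\le6^n$, so for $H$ it is at most $C^n$. For $v$, viewed as a polynomial in $e^{-u/m}$, it is at most $Cm$. Thus

$$\sum_j|w_j|\le e^{R^2},\qquad\text{where }R^2=Cn\log n.$$

**The test.** Set $w(x_j)=e^{-R^2}w_j$ and $h(z)=\min\{1,e^{R(z-3R)}\}$. Since $h\ge0$, (S4) and (1) give the first inequality in (16).

Take $s_*=\theta^2/R^2\le C/(n^5\log n)$. Completing the square shows that

$$\mathbb Eh(\sqrt{s_*}\,x+\xi)=e^{-5R^2/2}\big(e^{\theta x}-\epsilon_x\big),$$

where, for large $n$,

$$0\le\epsilon_x\le e\Pr(\xi>2R-1)\le\tfrac12e^{-R^2}.$$

By (S5), the second expectation in (16) is at least $e^{-7R^2/2}/(2m+2)\ge n^{-Cn}$. ∎

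## S3 Accuracy of the Hard Denoiser

We prove property 2 of Theorem 1 for the construction of Sec. 7.3, simultaneously for all $s$.

### Case I: $s\ge s_*$

The quantity $\|D-D^*\|^2$ is at most $d'$ times the posterior mass of the entries that are not accepted. So, for a fixed codebook,

$$\mathbb E\|D-D^*\|^2\le d'\Pr\big((Z_s,s)\text{ does not accept }X\big).$$

Apply Chernoff's bound to the first condition in (19), and then Jensen's inequality to the definition of $f_s$. For every $s\ge s_*$, the probability above is at most

$$\Theta=\mathbb E\Big[\exp\Big(\frac{\delta^2d'}4-\frac\delta2\sum_if\big(X_i,(Z_{s_*})_i\big)\Big)\,\Big|\,\text{codebook}\Big].$$

Averaged over codebooks, the coordinates are independent. By Hoeffding's lemma, (16) and (18), $\mathbb E\Theta\le e^{-\delta^2d'/8}\le Q^{-4}$.

With probability at least $1-1/Q$, we therefore have $d'\Theta\le Q^{-2}$. This gives property 2 for $s_*\le s\le16/v_*$.

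For larger $s$, use the second condition in (19):

$$\Pr\big(\|\xi\|^2>sv_*d'/4\big)\le2^{d'/2}e^{-sv_*d'/16}\le e^{-sv_*d'/32}.$$

Since $d'\ge\log d\log Q$, multiplying this bound by $sd'$ gives at most $1/Q$ for large $d$.

### Case II: $s<s_*$

Let $\varphi_x$ be the density of $\mathcal N(\sqrt s\,x,I)$. Let $q$ and $r$ be the codebook averages of $\varphi_x$ and $x\varphi_x$. Let $q_0$ and $r_0$ be their expectations over codebooks.

Then $D^*=r/q$ and $D=r_0/q_0$, so

$$q(D^*-D)=(r-r_0)-D(q-q_0).$$

Both $\|D\|$ and $\|D^*-D\|$ are at most $\sqrt{d'}$. Hence

$$\mathbb E\|D-D^*\|^2\le\sqrt{d'}\int\|r-r_0\|+d'\int|q-q_0|. \tag{S6}$$

Lowering the SNR applies a Markov kernel to these signed densities, which cannot increase either integral. It thus suffices to bound the right side at $s=s_*$.

By Jensen's inequality, $1/q_0\le\mathbb E_{x'}[1/\varphi_{x'}]$. For independent $x,x'\sim\pi^{\otimes d'}$, this gives

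$$\mathbb E_x\int\varphi_x^2/q_0\le\mathbb E_{x,x'}\,e^{s_*\|x-x'\|^2}\le e^{s_*d'}.$$

The $M$ entries are independent. By Cauchy–Schwarz and (18), the mean of the right side of (S6) is at most

$$2d'\big(e^{s_*d'}/M\big)^{1/2}\le2d'e^{-\gamma k/4}\le Q^{-2}$$

for large $d$. So, with probability at least $1-1/Q$, (S6) is at most $1/Q$ for all $s<s_*$.

Together, the two cases prove property 2 with probability at least $1-2/Q$. ∎
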